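\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\usepackage[]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\marg}{marg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{On Counting and Finding Maximum Margin Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\eps^*$ be the largest margin with which a hyperplane through the origin splits a given set of unlabelled points in the unit ball. We prove that at most $2^{1/(\eps^*)^2}$ partitions attain this margin, whatever the number of points and the dimension. Orthonormal sets give equality. The proof uses a perceptron that guesses its own labels and outputs each optimal partition with probability arbitrarily close to $2^{-1/(\eps^*)^2}$ or larger. It follows that maximum margin clustering can be solved exactly in time $2^{1/(\eps^*)^2}$ times a polynomial. The previous bound for $n$ points was $n^{O(1/(\eps^*)^2)}$, and the base $2$ is optimal under the strong exponential time hypothesis. We also obtain an asymptotically sharp bound on the number of partitions of any smaller margin.
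\end{abstract}

\section{Introduction}
\label{sec:int}

On labelled points in the unit ball that are separable with margin $\eps$, the perceptron~\cite{Ros} makes at most $1/\eps^2$ updates~\cite{Nov}. The labelling can therefore be recovered from $1/\eps^2$ of the examples. Moran, Nachum, Panasoff and Yehudayoff~\cite{MNPY} examined the consequences of this compression. One of them, which they trace to~\cite{BES}, is that $n$ points have at most $(2(n+1))^{1/\eps^2}$ partitions of margin $\eps$. These partitions are the robust concepts of Arriaga and Vempala~\cite{AV}.

Throughout, $\cX\subset\RR^d$ is a set of $n$ nonzero vectors of norm at most $1$.

\medskip
\begin{defn}
The margin of a map $Y:\cX\to\{\pm1\}$ is
$$\marg(Y)=\max_{\|u\|=1}\ \min_{x\in\cX}\ Y(x)\,u\cdot x .$$
For $\eps>0$, the map is an $\eps$-partition if $\marg(Y)\ge\eps$. We write
$$\eps^*=\max_Y\marg(Y)=\max_{\|u\|=1}\ \min_{x\in\cX}|u\cdot x|
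\qquad\text{and}\qquad K=1/(\eps^*)^2 .$$
A partition is optimal if its margin is $\eps^*$. The partitions $Y$ and $-Y$ are counted separately.
\end{defn}

When the data comes without labels, the optimal partitions are the natural candidates for the concept behind it. How many are there, and how long does it take to find them? Compression answers $n^{O(K)}$ to both questions, since naming an example costs $\log n$ bits. We show that the answer is $2^K$, exactly for the first question and up to a polynomial factor for the second. So an optimal partition can be compressed to $\lceil K\rceil$ \emph{bits}, where the perceptron keeps $K$ \emph{examples}.

\subsubsection*{Overview}

The paper has four parts. We describe each of them together with the work closest to it.

\textbf{(i) A perceptron without labels (Section~\ref{sec:per}).}
We present a variant of the perceptron that repeatedly picks the point closest to its current hyperplane, tosses a biased coin for the label, and updates. After $\poly(K,1/\delta)$ updates, it outputs any given optimal partition with probability at least $(1-\delta)2^{-K}$. Hence there are at most $2^K$ optimal partitions. We know of no earlier bound that is independent of both $n$ and $d$.

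Counting optimal solutions by showing that a random process finds each of them is the method of Karger and Stein for minimum cuts~\cite{KS}, and of Paturi, Pudl\'ak and Zane for isolated satisfying assignments~\cite{PPZ}. Picking the closest point is a standard rule in active learning~\cite{TK}. A threshold that grows with time appears in the $\infty$-perceptron of~\cite{MNPY}. Our exponential potential is in the spirit of stochastic localization~\cite{Eld}, and a related exchange between the entropy and the squared norm of separators is used in~\cite{HK} to prove generalization bounds. The new ingredients are the update rule and the use of optimality in its analysis.

\textbf{(ii) Application for clustering (Section~\ref{sec:clu}).}
Finding a labelling of largest margin is known as maximum margin clustering~\cite{Xu}. When some labels are given, it is the hard-margin transductive SVM~\cite{Joa}. Karnin, Liberty, Lovett, Schwartz and Weinstein~\cite{Kar} studied the version for hyperplanes through the origin, which they call the furthest hyperplane problem. They proved that it is NP-hard and solved it in time $n^{O(K)}$. They also showed that the exponential dependence on $K$ is needed, up to sub-polynomial factors, unless SAT has sub-exponential algorithms. To the best of our knowledge, theirs is the best known bound in terms of the margin for an exact algorithm. An \emph{approximate} solution can be found in time $2^{O(K)}\poly(n,d)$ by guessing the labels of a coreset, as in~\cite{HRZ}, but the constant in that exponent grows without bound as the approximation improves.

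We solve the problem exactly in time $2^K$ times a polynomial, so it is fixed-parameter tractable in the margin. We also prove that the base $2$ cannot be reduced under the strong exponential time hypothesis. The algorithm extends to partially labelled data and to affine hyperplanes.

\textbf{(iii) Covering by planks (Section~\ref{sec:pla}).}
Bang's theorem~\cite{Bang} bounds from below the total width of planks that cover a ball. We prove a geometric statement about what such a covering can miss. If centered planks of width at least $2$ cover an open ball of radius $R$ in a Hilbert space, then they cover all but $2^{R^2}$ points of its boundary.

\textbf{(iv) Robust concepts (Section~\ref{sec:rob}).}
We bound the number of $\eps$-partitions in terms of $n$, $\eps$ and $\eps^*$, with an asymptotically sharp exponent. A simplified form of the bound is
$$16\cdot 2^{K}\cdot n^{(1/\eps^2-K)/4}.$$
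The exponent of $n$ in~\cite{BES,MNPY} is $1/\eps^2$, and the Sauer--Shelah lemma gives the same exponent. It turns out that only the excess of $1/\eps^2$ over its optimal value is charged to $n$, and at a quarter of that rate.

\textbf{Summary.}
All the upper bounds come from one inequality, Lemma~\ref{lem:main}, which can be read as Novikoff's analysis for unlabelled data. Parts (i), (iii) and (iv) use it to count, and part (ii) uses it to search.

\section{A Perceptron without Labels}
\label{sec:per}

Call a vector $v$ \emph{admissible} if $|v\cdot x|\ge1$ for all $x\in\cX$. For a partition $Y$ of positive margin, let $v_Y$ be the shortest vector with $Y(x)\,v_Y\cdot x\ge 1$ for all $x\in\cX$. It is admissible and $\|v_Y\|=1/\marg(Y)$. Thus $K$ is the least squared norm of an admissible vector.

The algorithm has two parameters, a step size $\eta>0$ and a number of steps $T$. Each update moves the weight vector along one example $x$, until its inner product with $x$ is $\beta$ or $-\beta$.

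\medskip
\begin{algorithm}[H]
\textbf{initialize:} $w^{(0)}=\vec 0$

\For{$t=0,\ldots,T-1$}{
choose $x\in\cX$ that minimizes $|w^{(t)}\cdot x|$\\
$a=w^{(t)}\cdot x$ \ and \ $\beta=\sqrt{a^2+\eta\|x\|^2}$\\
draw $y\in\{\pm1\}$ so that $\E\, y=\tanh(a)/\tanh(\beta)$\\
$w^{(t+1)}=w^{(t)}+(y\beta-a)\,x/\|x\|^2$
}
return $w^{(T)}$
\caption{The guessing perceptron}
\label{alg:guess}
\end{algorithm}
\medskip

The coin is well defined because $|a|<\beta$.

\medskip
\begin{theorem}
\label{thm:main}
Let $k\ge K$, $0<\delta<1$ and $0<\rho\le1$. Run the guessing perceptron with
$$\eta=\frac{\delta}{k}\qquad\text{and}\qquad T=\left\lceil\frac{4k^2\,(k+\ln(2/\delta))^2}{\delta\rho^4}\right\rceil .$$
For every optimal partition $Y$, with probability at least $(1-\delta)2^{-K}$ the output $w$ satisfies
$$Y(x)\,w\cdot x>(1-\rho)\,\eps^*\|w\|\qquad\text{for all }x\in\cX .$$
\end{theorem}

The events in the theorem are disjoint for different $Y$. Letting $\delta\to0$ gives the following.

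\medskip
\begin{cor}
\label{cor:count}
The set $\cX$ has at most $2^{1/(\eps^*)^2}$ optimal partitions.
\end{cor}

Neither statement can be improved.

\medskip
\begin{example}
\label{ex:cube}
Let $\cX=\{e_1,\ldots,e_k\}$ be orthonormal. All $2^k$ partitions have margin $1/\sqrt k$, so $K=k$ and all of them are optimal. Shortening $e_1$ gives, for every real $K\ge1$, a set with $2^{\lfloor K\rfloor}$ optimal partitions.
\end{example}

Optimality is used through a single observation. No hyperplane has margin above $\eps^*$, so the chosen point always satisfies $|a|\le\|w^{(t)}\|/\sqrt K$. The next lemma needs nothing else about the choice of $x$.

\medskip
\begin{lem}
\label{lem:main}
Let $\kappa>0$, and suppose that in every step the chosen point satisfies $|w^{(t)}\cdot x|\le\|w^{(t)}\|/\sqrt\kappa$. Then the output has norm $r=\sqrt{T\eta}$, and for every admissible $v$,
$$\E\, e^{v\cdot w^{(T)}}\ \ge\ e^{-\kappa\eta/2}\,\cosh^\kappa\!\big(r/\sqrt\kappa\big)\ \ge\ e^{-\kappa\eta/2}\,2^{-\kappa}\,e^{r\sqrt\kappa}.$$
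\end{lem}

\begin{proof}
As in Novikoff's argument, we follow the norm of $w^{(t)}$ and its projection on $v$.

\emph{Part I: The norm does not depend on the coins.}
An update changes only the component along $x$, from $a/\|x\|$ to $\pm\beta/\|x\|$. The squared norm grows by $(\beta^2-a^2)/\|x\|^2=\eta$. Hence $\|w^{(t)}\|^2=t\eta$, and in step $t$ we have $a^2\le t\eta/\kappa$.

\emph{Part II: The exponential moment of the projection grows.}
Condition on the run up to the coin toss of step $t$, and define
$$g(s)=\E\, e^{s(y\beta-a)} .$$
The bias of the coin makes this quantity the same for both values of the unknown label:
$$g(\pm1)=e^{\mp a}\big(\cosh\beta\pm\E y\cdot\sinh\beta\big)
=e^{\mp a}(1\pm\tanh a)\cosh\beta=\frac{\cosh\beta}{\cosh a}.$$
The function $g$ is convex, so $g(s)\ge\cosh\beta/\cosh a$ whenever $|s|\ge1$. This applies to $s=v\cdot x$. Since $1/\|x\|^2\ge1$, Jensen's inequality gives
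$$\E\, e^{v\cdot(w^{(t+1)}-w^{(t)})}
=\E\Big[\big(e^{s(y\beta-a)}\big)^{1/\|x\|^2}\Big]
\ge\Big(\frac{\cosh\beta}{\cosh a}\Big)^{1/\|x\|^2}.$$
Let $\psi(z)=\ln\cosh\sqrt z$ for $z\geq 0$. Its derivative $\psi'(z)=\tanh(\sqrt z)/(2\sqrt z)$ lies in $(0,1/2]$. It is decreasing, because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. The logarithm of the right hand side above is
$$\frac{\psi(a^2+\eta\|x\|^2)-\psi(a^2)}{\|x\|^2}\ \ge\ \eta\,\psi'(a^2+\eta).$$
By Part I, we conclude that
\begin{equation}
\label{eqn:step}
\E\, e^{v\cdot(w^{(t+1)}-w^{(t)})}\ \ge\ \exp\big(\eta\,\psi'(t\eta/\kappa+\eta)\big).
\end{equation}

The bound~\eqref{eqn:step} does not depend on the history of the run, so the bounds for the $T$ steps multiply. As $\psi'$ is decreasing,
\begin{align*}
\ln\E\, e^{v\cdot w^{(T)}}
&\ge\sum_{t=0}^{T-1}\eta\,\psi'(t\eta/\kappa+\eta)
\ \ge\ \int_0^{r^2}\psi'(z/\kappa+\eta)\,dz\\
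&=\kappa\,\psi(r^2/\kappa+\eta)-\kappa\,\psi(\eta)
\ \ge\ \kappa\,\psi(r^2/\kappa)-\kappa\eta/2 .
\end{align*}
This is the first inequality. The second follows from $\cosh z\ge e^z/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w$ be the output, let $r=\|w\|$, and let $u=\eps^*v_Y$. Since $Y$ is optimal, $u$ is a unit vector. With $\xi=\|w/r-u\|$ we have
$$v_Y\cdot w=r\sqrt K\,(1-\xi^2/2).$$
Apply Lemma~\ref{lem:main} with $\kappa=K$. The factor $e^{r\sqrt K}$ cancels, and we are left with
$$\E\, e^{-r\sqrt K\xi^2/2}\ \ge\ e^{-K\eta/2}\,2^{-K}\ \ge\ (1-\delta/2)\,2^{-K}.$$
By the choice of $T$ we have $r\ge2\sqrt k\,(k+\ln(2/\delta))/\rho^2$. So when $\xi\ge\rho\eps^*$, the variable in the expectation is at most
$$e^{-r\rho^2/(2\sqrt K)}\le(\delta/2)\,e^{-k}\le(\delta/2)\,2^{-K}.$$
The variable never exceeds $1$, and therefore
$$\Pr[\xi<\rho\eps^*]\ge(1-\delta)2^{-K}.$$
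On this event, $Y(x)\,w\cdot x/r\ge\eps^*-\xi>(1-\rho)\eps^*$ for every $x\in\cX$.
\end{proof}

\begin{rem}
The output is a linear combination of examples, and the algorithm uses only inner products. It can therefore be run with a kernel. The number of updates depends on neither $n$ nor $d$.
\end{rem}

\section{Application for Clustering}
\label{sec:clu}

In this section the points have rational coordinates and $L$ is the length of the input. In Algorithm~\ref{alg:guess}, we count an operation on real numbers (including a square root, $\tanh$, or a biased coin toss) as one step. Given a map $Y$, finding $v_Y$ or deciding that it does not exist is a convex quadratic program. Such programs can be solved exactly in time $\poly(L)$~\cite{KTK}.

\medskip
\begin{theorem}
\label{thm:alg}
There is a randomized algorithm that is given only $\cX$ and, with probability at least $0.9$, stops in time $2^K\poly(K,L)$ and outputs the list of all optimal partitions, with their maximum margin hyperplanes.
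\end{theorem}

\begin{proof}
Work in rounds $k=1,2,\ldots$. In round $k$, run the guessing perceptron $8k2^k$ times independently, with the parameters of Theorem~\ref{thm:main} for $k$, $\delta=1/2$ and $\rho=1$. For each output $w$, solve the quadratic program of the partition $x\mapsto\sign(w\cdot x)$. If some partition found has margin at least $1/\sqrt k$, stop and return those of largest margin.

No round with $k<K$ can stop. Consider round $k=\lceil K\rceil$. It misses a given optimal partition with probability at most $\exp(-8k2^k\cdot2^{-K}/2)\le e^{-4k}$. By Corollary~\ref{cor:count}, it misses at least one of them with probability at most $2^ke^{-4k}<0.1$. Otherwise the algorithm stops in this round with the correct list.
\end{proof}

The (randomized) strong exponential time hypothesis~\cite{IP} implies the following. For no $c>0$ can satisfiability of CNF formulas on $N$ variables be decided in time $(2-c)^N$ times a polynomial in the size of the formula. Under this hypothesis the base in Theorem~\ref{thm:alg} is the right one.

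\medskip
\begin{theorem}
\label{thm:seth}
Let $0<c<1$. Suppose that an optimal partition can be found, with probability at least $0.9$, in time $(2-c)^K\poly(K,L)$. Then CNF satisfiability can be decided in randomized time $(2-c)^N$ times a polynomial in the size of the formula.
\end{theorem}

\begin{proof}
Assume that no variable appears twice in a clause. Work in $\RR^{N+1}$ with the basis $e_0,\ldots,e_N$. Let $\cX$ consist of $e_0/4$, of $e_1,\ldots,e_N$, and of one point for each clause $C$:
$$x_C=\frac14\Big(1+\frac{|C|-2}{2N}\Big)e_0+\frac1{2N}\sum_{i\in C}\sigma_ie_i .$$
Here $\sigma_i=1$ if variable $i$ appears positively in $C$, and $\sigma_i=-1$ otherwise. Note that $\|x_C\|^2\le 9/64+1/4<1$.

Because of the first $N+1$ points, every admissible $v$ has $\|v\|^2\ge N+16$, and equality forces $v=\pm(4,z)$ with $z\in\{\pm1\}^N$. View $z$ as an assignment, with $1$ meaning true. If $z$ satisfies $j$ literals of $C$ then
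$$(4,z)\cdot x_C=1+\frac{j-1}{N}.$$
This is at least $1$ for $j\ge1$, and lies in $[0,1)$ for $j=0$. So $(4,z)$ is admissible exactly when $z$ satisfies the formula.

For a satisfiable formula, then, $K=N+16$, and every optimal partition $Y$ gives the satisfying assignment $z_i=Y(e_0/4)Y(e_i)$. Run the assumed algorithm for the time that it needs when $K=N+16$, and accept if it produces a satisfying assignment.
\end{proof}

\subsubsection*{Partially Labelled Data}

Suppose that some of the points come with labels, and that some partition of positive margin agrees with them. Define $\eps^*$, $K$ and optimality by maximizing only over the partitions that agree with the given labels.

\medskip
\begin{theorem}
With a suitable modification of Algorithm~\ref{alg:guess}, Theorem~\ref{thm:main}, Corollary~\ref{cor:count} and Theorem~\ref{thm:alg} hold for partially labelled data.
\end{theorem}

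\begin{proof}
By negating points, assume that all the given labels are $+1$. An admissible $v$ is now also required to have $v\cdot x\ge1$ on the labelled points. Give a labelled point the score $w^{(t)}\cdot x$, and an unlabelled point the score $|w^{(t)}\cdot x|$. The modified algorithm chooses a point of least score, and sets $y=1$ if the point is labelled.

The least score is at most $A=\eps^*\|w^{(t)}\|$, since otherwise $w^{(t)}$ would define a better partition that agrees with the labels. Part I of the proof of Lemma~\ref{lem:main} is unchanged, so $A^2=t\eta/K$. For an unlabelled point, \eqref{eqn:step} holds with $\kappa=K$ as before. For a labelled point we have $a\le A$. The expression $\beta+a$ is positive and increasing in $a$, so $\beta+a\le2\sqrt{A^2+\eta}$. Hence
$$v\cdot(w^{(t+1)}-w^{(t)})\ge\frac{\beta-a}{\|x\|^2}=\frac{\eta}{\beta+a}\ge\frac{\eta}{2\sqrt{A^2+\eta}}\ge\eta\,\psi'(A^2+\eta),$$
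which is~\eqref{eqn:step} again. The rest of the proofs is the same, except that the algorithm of Theorem~\ref{thm:alg} discards the partitions that contradict a given label.
\end{proof}

\subsubsection*{Affine Hyperplanes}

The affine problem reduces to the linear one by moving the origin to the midpoint of two data points, as observed in~\cite{Kar}.

\medskip
\begin{cor}
Let $P\subset\RR^d$ be a set of $n\ge2$ points with diameter at most $1$. Let $\gamma$ be the largest distance from $P$ of an affine hyperplane that has points of $P$ on both sides. At most $\binom n2 2^{1/\gamma^2}$ partitions attain this distance. With probability at least $0.9$, one of them can be found in time $2^{1/\gamma^2}\poly(1/\gamma,L)$.
\end{cor}

\begin{proof}
Let $m\notin P$ be the midpoint of two points of $P$. The set $P-m$ lies in the unit ball. Every hyperplane through $m$ that avoids $P$ separates the two points, so the best linear margin of $P-m$ is at most $\gamma$.

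An optimal affine hyperplane has a point at distance exactly $\gamma$ on each side, or else it could be improved by a translation. It passes through the midpoint $m$ of these two points, and so it gives an optimal partition of $P-m$, with margin $\gamma$. Corollary~\ref{cor:count} now yields the count. For the search, run each round of the algorithm of Theorem~\ref{thm:alg} on all the sets $P-m$, and apply the stopping rule to all the partitions found in the round.
\end{proof}

\section{Covering by Planks}
\label{sec:pla}

In a real Hilbert space, a \emph{centered plank} is a set of the form $\{v:|v\cdot x|<1\}$ with $x\neq0$. Its width is $2/\|x\|$. The admissible vectors are exactly those that the planks of $\cX$ leave uncovered. In this language, Corollary~\ref{cor:count} extends to infinite families and to infinite dimension.

\medskip
\begin{theorem}[Uncovered points]
\label{thm:plank}
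Suppose that a family of centered planks, each of width at least $2$, covers the open ball of radius $R>0$ around the origin of a real Hilbert space. Then at most $2^{R^2}$ points of norm $R$ are uncovered.
\end{theorem}

\begin{proof}
Let $v_1,\ldots,v_N$ be distinct uncovered points of norm $R$. Choose $c>0$ so that $\|v_i-v_j\|\ge2cR$ for $i\ne j$. Fix $0<\kappa<R^2$, a number $r>0$ and an integer $T\geq 1$, and let $\eta=r^2/T$.

For every $w\ne0$ the point $\sqrt\kappa\,w/\|w\|$ is covered. So some plank in the family is defined by a vector $x$ with $\|x\|\le1$ and $|w\cdot x|\le\|w\|/\sqrt\kappa$. For $w=0$ every plank has this property. Run Algorithm~\ref{alg:guess}, choosing such an $x$ in each step. There are finitely many possible runs, and the proof of Lemma~\ref{lem:main} applies as written.

The output $w$ has norm $r$, and $\|w/r-v_i/R\|<c$ for at most one $i$. For the other indices, $v_i\cdot w\le rR(1-c^2/2)$. Therefore
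$$N\,e^{-\kappa\eta/2}\,2^{-\kappa}\,e^{r\sqrt\kappa}\ \le\ \E\sum_{i=1}^Ne^{v_i\cdot w}\ \le\ e^{rR}\big(1+Ne^{-rRc^2/2}\big).$$
Let $T\to\infty$ and $\kappa\to R^2$ to get $N2^{-R^2}\le1+Ne^{-rRc^2/2}$. Now let $r\to\infty$.
\end{proof}

The $k$ coordinate planks in $\RR^k$ cover the open ball of radius $\sqrt k$ and miss the $2^k$ vertices of the cube. So the theorem is sharp whenever $R^2$ is an integer.

\section{Robust Concepts}
\label{sec:rob}

We now count the $\eps$-partitions for $\eps<\eps^*$. If $1/\eps^2\ge n$ then all $2^n$ maps may be $\eps$-partitions, by Example~\ref{ex:cube}. The next theorem covers the remaining range. Let $h(p)=-p\log_2p-(1-p)\log_2(1-p)$ be the binary entropy.

\medskip
\begin{theorem}
\label{thm:rob}
Assume that $K<1/\eps^2<n$, and let $\Delta=1/\eps^2-K$. Define $p\in(0,1/2)$ by
$$4p(1-p)=\frac{\Delta}{n-K}.$$
The number of $\eps$-partitions of $\cX$ is at most
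$$2^{K+(n-K)h(p)}\ \le\ 16\cdot2^K\,n^{\Delta/4}.$$
\end{theorem}

Again we exhibit a process that finds every partition. It stops the guessing perceptron early, and then makes one pass over the data. The pass combines the passive-aggressive update~\cite{PA} with Gaussian weights, as in Klein's algorithm for finding a close lattice vector~\cite{Kle}. It has a parameter $\lambda>0$, and we write $(z)_+=\max\{z,0\}$.

\medskip
\begin{algorithm}[H]
\textbf{initialize:} $c=w/(2\lambda)$, where $w$ is the output of Algorithm~\ref{alg:guess}

\For{$x\in\cX$}{
$\ell_{y}=(1-y\,c\cdot x)_+$ for $y=\pm1$\\
draw $y\in\{\pm1\}$ with probability proportional to $e^{-\lambda\ell_y^2}$\\
label $x$ by $y$\\
$c=c+y\,\ell_y\,x/\|x\|^2$
}
return the labels
\caption{The labelling pass}
\label{alg:pass}
\end{algorithm}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:rob}]
Set
$$s=1-2p,\qquad\lambda=\frac1{4s}\ln\frac{1-p}{p},\qquad Z=2e^{-\lambda(1+s^2)}\cosh(2\lambda s).$$
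We use two elementary facts, which are verified in Appendix~\ref{app:calc}:
\begin{align}
&e^{-\lambda(1-z)_+^2}+e^{-\lambda(1+z)_+^2}\le Z\quad\text{for all }z\in\RR,\label{eqn:Z}\\
&Z\,e^{4\lambda p(1-p)}=2^{h(p)}.\label{eqn:h}
\end{align}
Let $r=2\lambda s\sqrt K$. Run Algorithm~\ref{alg:guess} for $T$ steps with $\eta=r^2/T$, and then run Algorithm~\ref{alg:pass}.

Fix an $\eps$-partition $Y$, condition on $w$, and consider the run of the pass in which every label agrees with $Y$. In this run, the update at $x$ projects $c$ onto the halfspace $\{v:Y(x)\,v\cdot x\ge1\}$, which contains $v_Y$. Let $\ell(x)$ be the value of $\ell_{Y(x)}$ in that step. The projection moves $c$ by at least $\ell(x)$, so it decreases $\|v_Y-c\|^2$ by at least $\ell(x)^2$. Hence
$$\sum_{x\in\cX}\ell(x)^2\le\|v_Y-w/(2\lambda)\|^2 .$$
By~\eqref{eqn:Z}, the probability of this run is at least
$$\prod_{x\in\cX}\frac{e^{-\lambda\ell(x)^2}}{Z}\ \ge\ Z^{-n}e^{-\lambda\|v_Y-w/(2\lambda)\|^2}
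=Z^{-n}\,e^{-\lambda\|v_Y\|^2}\,e^{-\lambda s^2K}\,e^{v_Y\cdot w}.$$
Now average over $w$, using Lemma~\ref{lem:main} with $\kappa=K$ and the bound $\|v_Y\|^2\le K+\Delta$:
\begin{align*}
\Pr[\text{the output is }Y]
&\ge e^{-K\eta/2}\,Z^{-n}\,e^{-\lambda\Delta}\,\Big(e^{-\lambda(1+s^2)}\cosh(2\lambda s)\Big)^K\\
&=e^{-K\eta/2}\,2^{-K}\,Z^{-(n-K)}\,e^{-\lambda\Delta}\\
&=e^{-K\eta/2}\,2^{-K-(n-K)h(p)}.
\end{align*}
The last equality is~\eqref{eqn:h}, since $\Delta=4p(1-p)(n-K)$. These probabilities sum to at most $1$, and letting $T\to\infty$ proves the first bound. The simplified bound is derived in Appendix~\ref{app:calc}.
\end{proof}

\begin{rem}
Already for $T=\lceil Kr^2\rceil$, the factor $e^{-K\eta/2}$ exceeds $1/2$. Once $K$ has been computed by Theorem~\ref{thm:alg}, repeating the process therefore lists all the $\eps$-partitions with high probability, in a number of runs that is $O(n)$ times the bound of the theorem. This allows to search among them under any side constraint, such as a balance condition on the two clusters.
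\end{rem}

The next example shows that both terms in the exponent are needed, and at the same time.

\medskip
\begin{example}
Let $k\ge0$ and $1\le j<M/2$ be integers. Put $q=j/M$ and $D=4q(1-q)M$. There is a set of $n=k+M$ unit vectors with
$$k+1\le K\le k+1+\sqrt D$$
that has at least $2^k\binom Mj$ partitions of margin at least $\eps$, where $1/\eps^2=k+(1+\sqrt D)^2$.
\end{example}

\begin{proof}
Take orthonormal vectors $e_0,\ldots,e_k,f_1,\ldots,f_M$, and let $b=(1+\sqrt D)^{-1/2}$. The set consists of $e_1,\ldots,e_k$ and of the points $x_i=be_0+\sqrt{1-b^2}\,f_i$ for $1\leq i\le M$.

The points $e_1,\ldots,e_k,x_1$ are orthonormal, so $K\ge k+1$. The vector $e_0/b+e_1+\cdots+e_k$ is admissible, so $K\le k+1+\sqrt D$.

Let $Y$ be any map that is negative on exactly $j$ of the points $x_i$, and let $s=1-2q$ be its average on these $M$ points. The vector
$$v=\sum_{i=1}^kY(e_i)\,e_i+\frac sb\,e_0+\sum_{i=1}^M\frac{Y(x_i)-s}{\sqrt{1-b^2}}\,f_i$$
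satisfies $v\cdot x=Y(x)$ on the whole set. Its squared norm is
$$k+\frac{s^2}{b^2}+\frac{D}{1-b^2}\le k+(1+\sqrt D)+(D+\sqrt D)=1/\eps^2 .$$
\end{proof}

In the example $K=k+O(\sqrt D)$ and $\Delta=D+O(\sqrt D)$, and the number of partitions is at least $2^{k+(1-o(1))Mh(q)}$ as $D\to\infty$. This matches the exponent in Theorem~\ref{thm:rob} up to lower order terms.

In particular, fix $\eps$ and let $n$ grow. The theorem gives $O(n^{1/(4\eps^2)})$ robust concepts, and the example with $k=0$ gives $\Omega(n^{j})$ for $j=\lfloor(1/\eps-1)^2/4\rfloor$. So the worst-case exponent of $n$ is $1/(4\eps^2)-O(1/\eps)$.

\appendix

\section{Three calculations}
\label{app:calc}

We keep the notation of the proof of Theorem~\ref{thm:rob}. The definition of $\lambda$ says that $e^{-4\lambda s}=p/(1-p)$, or equivalently $\tanh(2\lambda s)=s$.

\emph{Inequality~\eqref{eqn:Z}.}
The left hand side is even in $z$ and decreasing for $z\ge1$, so it suffices to consider $z\in[0,1]$. There it equals $2e^{-\lambda(1+z^2)}\cosh(2\lambda z)$, and its logarithmic derivative is $2\lambda(\tanh(2\lambda z)-z)$. This derivative is concave and vanishes at $0$ and at $s$. It is therefore nonnegative on $[0,s]$ and nonpositive on $[s,1]$. The maximum is attained at $z=s$, where the value is $Z$.

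\emph{Identity~\eqref{eqn:h}.}
Since $1-s=2p$,
$$Z=e^{-\lambda(1-s)^2}\big(1+e^{-4\lambda s}\big)=\frac{e^{-4\lambda p^2}}{1-p}.$$
Hence
$$Z\,e^{4\lambda p(1-p)}=\frac{e^{4\lambda ps}}{1-p}=\frac1{1-p}\Big(\frac{1-p}{p}\Big)^p=2^{h(p)}.$$

\emph{The simplified bound.}
Write $\bar p=1-p$. Using $\ln(1/p)\le\bar p/p$ and $\ln(1/\bar p)\le p/\bar p$,
$$h(p)\ln2=p\bar p\ln\frac1{p\bar p}+p^2\ln\frac1p+\bar p^2\ln\frac1{\bar p}\ \le\ p\bar p\ln\frac{e^2}{p\bar p}.$$
Let $z=\Delta/4=(n-K)p\bar p$. Then
$$2^{(n-K)h(p)}\le\Big(\frac{e^2(n-K)}{z}\Big)^z\le\Big(\frac{e^2}{z}\Big)^zn^z .$$
The function $(e^2/z)^z$ is largest at $z=e$, where it equals $e^e<16$.

\end{document}
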